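# The Asymptotic Price of a CVaR Constraint in Ergodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much expected reward is lost by constraining the Conditional Value-at-Risk (CVaR) of the total cost of a Markov decision process at a small level $\alpha$. The state and control spaces are finite, every stationary policy is irreducible, and the costs have all exponential moments. Put $L=\log(1/\alpha)$ and fix $\delta>0$. We give an explicit formula for the optimal value with error $o(L)$ as $\alpha\to0$. It holds uniformly over horizons $T\ge\delta L$ and over feasible budgets at distance at least $\delta T$ from finitely many critical values. For $\alpha=e^{-\theta T}$, it gives the exact trade-off between average reward and the exponent $\theta$. For $L=o(T)$, it shows that the loss relative to an expectation constraint is asymptotically a multiple of $L$ that does not depend on the horizon. Under a regularity condition we also find the $L^{1/3}$ term, whose coefficient involves the maximum of Brownian motion with parabolic drift. Explicit barrier policies attain both expansions.

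**Index Terms**—Constrained Markov decision processes; Risk measures; Risk-sensitive control; Large deviations.

## I. INTRODUCTION

Markov decision processes (MDPs) with expectation constraints have a simple long-run theory. The best average reward $R(s)$ at average cost at most $s$ is the value of a linear program [2]. Constraints on the tail of the total cost are harder. Borkar and Jain [1] posed the problem of maximizing the expected total reward over $T$ steps when the CVaR at level $\alpha$ of the total cost may not exceed a budget $C$. They gave an iterative algorithm for a fixed horizon and left the average case open.

Their motivating example is a reinsurer who collects premiums and must limit the payout in rare catastrophes. Such a firm has a long horizon and a very small $\alpha$. It wants to know what the constraint costs, and what a good policy looks like. We answer both questions for finite irreducible models with light-tailed costs.

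Here is a special case. Let $C=sT$, where $s$ exceeds the least attainable average cost and is not a breakpoint of $R$. If $L=\log(1/\alpha)\to\infty$ and $L/T\to0$, then under a regularity condition the optimal value is
$$T R(s)-aL-bL^{1/3}+o(L^{1/3}).\tag{1}$$
The constants $a$ and $b$ are explicit and do not depend on $T$. The term $aL$, with error $o(L)$, needs no regularity condition. Our general formula also covers $\alpha=e^{-\theta T}$, where the constraint changes the average reward itself.

The mechanism is as follows. With $n$ steps to go, the controller must hold a reserve, whose size is determined by risk-sensitive control. This defines a convex barrier for the accumulated cost. A good policy stays below the barrier using risk-neutral controls, and switches to a risk-sensitive control only after a rare alarm. Each breakpoint of $R$ at which the constraint binds corresponds to a tangent to the barrier. The positions of these tangents give the term of order $L$. The fluctuations near the points of tangency give the term of order $L^{1/3}$.

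**Literature overview of risk-constrained MDPs and large deviation control**

CVaR problems can be solved on a state space augmented by the accumulated cost [1], [4], [5]. This approach underlies learning algorithms for CVaR and spectral risk constraints [6]–[8]. These works treat a given horizon or discount factor and a given level. Long-run criteria have been studied for the CVaR of the limiting mean payoff [9] and of the stationary one-step cost [10]. Neither criterion sees the tail of the total cost at a finite horizon. For that tail, Patel and Borkar [11] propose a surrogate in the uncontrolled case. Scaling laws as $\alpha\to0$ are known for static chance-constrained linear programs [12].

The duality between optimal tail exponents and risk-sensitive control [13] is known in portfolio problems [14], [15]. Hayashi [16] showed that adaptivity does not improve the corresponding exponent in classical channel discrimination. Adjustment coefficients of controlled insurance processes appear in [17]. These results optimize an exponent alone, without a competing reward. We know of no earlier determination of the asymptotic value of the problem in [1] as $\alpha\to0$.

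Several tools are borrowed. Switching to a backup controller is standard in safe control [18]. Threshold policies give horizon-free regret under a hard resource constraint [19]. The test function in Lemma 9 is inspired by Blackwell's approachability argument [20] and by the subsolution method of [21]. The maximum of Brownian motion with parabolic drift, and its role in cube-root corrections, are studied in [22]–[24].

Section II formulates the problem and states the results. Section III contains preliminaries. Section IV gives the policy and bounds its reward from below. Section V proves the matching upper bound, and Section VI discusses further work.

## II. PROBLEM FORMULATION

Let $\mathcal X$ and $\mathcal U$ be finite sets of states and controls, and let $r(x,u)$ be the reward. Given $(X_t,u_t)=(x,u)$, the next state $X_{t+1}$ and the real-valued cost $\zeta_{t+1}$ have a joint law that depends only on $(x,u)$. Write $c(x,u)$ for the mean cost and $Y_t=\zeta_1+\dots+\zeta_t$. The initial state is fixed. A policy may randomize and may use the whole history, including the costs. The letter $f$ denotes a stationary deterministic policy. We assume throughout:

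- **(A1)** The state process is irreducible under every $f$.
- **(A2)** $\mathbb E[e^{p|\zeta|}\mid x,u]<\infty$ for all $p>0$ and all $(x,u)$.

The cost need not be separable in $(x,u)$, and its noise may depend on the state and control. CVaR is defined as in [3] by
$$\Xi_\alpha(Y)=\min_\beta\big\{\beta+\alpha^{-1}\mathbb E(Y-\beta)^+\big\}.\tag{2}$$
For continuous distributions this is the conditional expectation used in [1]. With $J=\mathbb E\sum_{t<T}r(X_t,u_t)$, the problem is
$$\text{rMDP}:\qquad V(T,\alpha,C)=\sup\{J:\ \Xi_\alpha(Y_T)\le C\}.\tag{3}$$
Its solution will be expressed through two stationary problems.

*The risk-neutral problem.* Let $\bar c(f)$ and $\bar r(f)$ be the stationary mean cost and reward of $f$. Let $R(s)$ be the largest reward at cost at most $s$ in the convex hull of the pairs $(\bar c(f),\bar r(f))$. This function is concave, nondecreasing and piecewise linear on $[s_0,\infty)$, where $s_0=\min_f\bar c(f)$.

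Let $s_1<\dots<s_m$ be its breakpoints to the right of $s_0$, and put $r_k=R(s_k)$. Choose $f_k$ with means $(s_k,r_k)$, and put $f_{m+1}=f_m$. Let $\lambda_k$ be the slope on $[s_{k-1},s_k]$, with $\lambda_{m+1}=0$, and put $\Delta_k=\lambda_k-\lambda_{k+1}>0$. Then
$$R(s)=r_m-\sum_{k=1}^m\Delta_k(s_k-s)^+ .$$
Let $\sigma_k^2=\lim_n\operatorname{Var}(Y_n)/n$ under $f_k$.

*The risk-sensitive problem.* For $p\ge0$, let $e^{\Lambda_f(p)}$ be the Perron root of the matrix $\mathbb E[e^{p\zeta};X'=x'\mid x,f(x)]$. Put $\Lambda=\min_f\Lambda_f$, and let $f^p$ attain the minimum at $p$. Each $\Lambda_f$ is analytic and convex, with $\Lambda_f(0)=0$ and $\Lambda_f'(0)=\bar c(f)$. Hence $\Lambda(p)/p$ is nondecreasing and tends to $s_0$ as $p\downarrow0$. The function $\Lambda$ itself need not be convex. Define
$$d(\tau)=\inf_{p>0}\frac{1+\tau\Lambda(p)}{p},\qquad\tau\ge0.\tag{4}$$
The reserve for $n$ remaining steps is $Ld(n/L)$. The function $d$ is concave, $d(0)=0$, its slopes are at least $s_0$, and $d(\tau)/\tau\to s_0$ as $\tau\to\infty$.

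For $1\le k\le m$, put $a_k=\max_{\tau\ge0}(d(\tau)-s_k\tau)$, and let $\tau_k$ be the smallest maximizer. Then $\tau_1\ge\dots\ge\tau_m$. The *critical budgets* are
$$C_k=\max_{n\in[0,T]}\big\{Ld(n/L)+s_k(T-n)\big\},\qquad 0\le k\le m.\tag{5}$$
They satisfy $Ld(T/L)=C_0\le C_1\le\dots\le C_m$. We fix $\delta>0$ and consider parameters with
$$T\ge\delta L,\qquad C\ge C_0+\delta T,\qquad |C-C_k|\ge\delta T\quad(1\le k\le m).\tag{6}$$

Call $k$ *active* if $C_k>C$. The active indices are $j,\dots,m$, where $j=m+1$ if there are none. For active $k$, the maximum in (5) is not attained at $n=T$. Concavity and the lower bound on the slopes of $d$ therefore give
$$C_k=s_kT+a_kL,\qquad T-\tau_kL\ge\frac{\delta T}{s_k-s_0}.\tag{7}$$

**Theorem 1:** Assume (A1) and (A2). As $\alpha\to0$, uniformly under (6), the problem (3) is feasible and
$$V(T,\alpha,C)=Tr_m-\sum_{k=1}^m\Delta_k\,(C_k-C)^++o(L).\tag{8}$$

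For the next term, let $P_k$ be the set of minimizers in (4) at $\tau=\tau_k$. Call $k$ *regular* if:

1. $f_k$ is the only $f$ with means $(s_k,r_k)$;
2. $\tau_k>0$ and $\lim_{p\to\infty}\Lambda(p)/p>d(\tau_k)/\tau_k$;
3. $\Lambda$ is analytic with $\Lambda''>0$ near each point of $P_k$;
4. either **(S)** $P_k=\{\gamma_k\}$ is a single point, or **(C)** $P_k=\{p_1,p_2\}$ with $\Lambda(p_1)/p_1<s_k<\Lambda(p_2)/p_2$.

The letters stand for a smooth point and a corner of $d$. Suppose the cost is $c(x,u)$ plus independent noise with a strictly positive density, as in [1]. Then $\Lambda(p)/p\to\infty$ and every $\Lambda_f''$ is positive, so regularity can fail only through a tie.

In case (S), Lemma 4 shows that $\Lambda(\gamma_k)=s_k\gamma_k$ and $a_k=1/\gamma_k$. Thus $\gamma_k$ is the Lundberg adjustment coefficient for premium rate $s_k$ under optimal control. Put
$$b_k=\mu\,\frac{\sigma_k^{4/3}\,\Lambda''(\gamma_k)^{1/3}}{\Lambda'(\gamma_k)-s_k}\ \text{ in case (S)},\qquad b_k=0\ \text{ in case (C)}.$$
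Here $\mu=\mathbb E\max_{z\in\mathbb R}(W_z-z^2/2)=0.99619\ldots$, where $W$ is a two-sided standard Brownian motion [24].

**Theorem 2:** Assume (A1) and (A2). As $\alpha\to0$, uniformly over parameters that satisfy (6) and for which every active index is regular,
$$V(T,\alpha,C)=Tr_m-\sum_{k=j}^m\Delta_k\big(C_k-C+b_kL^{1/3}\big)+o(L^{1/3}).\tag{9}$$

The two theorems are proved in Sections IV and V.

**Corollary 1:** Assume (A1) and (A2), and let $C=sT$ with $s$ fixed.

(a) Let $\alpha=e^{-\theta T}$ with $\theta>0$, so that $\bar s_k=C_k/T$ does not depend on $T$. If $s<\bar s_0$, the problem is infeasible for large $T$. If $s>\bar s_0$, then
$$\lim_{T\to\infty}V/T=r_m-\sum_{k=1}^m\Delta_k(\bar s_k-s)^+ .$$

(b) Let $s>s_0$ with $s\notin\{s_1,\dots,s_m\}$. If $L\to\infty$ and $L/T\to0$, then $V=TR(s)-aL+o(L)$, where $a=\sum_{s_k>s}\Delta_ka_k$. If also every $k$ with $s_k>s$ is regular, then (1) holds with $b=\sum_{s_k>s}\Delta_kb_k$.

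*Proof:* In (a), the limit follows from Theorem 1 when $s\ne\bar s_k$ for all $k$. It extends to the remaining values by monotonicity in $s$. For infeasibility, apply Lemma 10(a) with $n=T$ and $\tau=(1+\varepsilon)/\theta$, and note that $\mathbb P(Y\ge q)\ge\alpha$ implies $\Xi_\alpha(Y)\ge q$. Then let $\varepsilon\to0$. In (b), $C_k/T\to s_k$ for every $k$, so (6) holds for some $\delta$. Substitute (7) into (8) and (9). ∎

As an example, take one state and two controls with $r=c\in\{0,1\}$, and add $N(0,\sigma^2)$ noise to the cost. Then $\Lambda(p)=\sigma^2p^2/2$ and $\gamma_1=2/\sigma^2$. For $0<s<1$, part (b) gives
$$V=sT-\sigma^2\big(L/2+\mu L^{1/3}\big)+o(L^{1/3}).$$
Feedback on the cost is essential here. A policy that ignores the observed costs satisfies $\Xi_\alpha(Y_T)\ge\mathbb EY_T+\sigma\sqrt T\,\Xi_\alpha(N(0,1))$, by Jensen's inequality. It therefore loses at least $(1-o(1))\sigma\sqrt{2TL}$.

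## III. PRELIMINARIES

The letter $K$ denotes positive constants that may change from one occurrence to the next. They depend on the model and on fixed parameters such as $\delta$ and $\varepsilon$, but never on $T$, $\alpha$, $C$ or the policy. We take $L$ large whenever needed. Let $\mathcal F_t$ be the history up to and including $u_t$.

For a function $\varphi(x,u)$ and a policy $f$, let $\bar\varphi(f)$ be the stationary mean, and put
$$\varphi^f(x,u)=\varphi(x,u)-\bar\varphi(f)+\mathbb E[H(X')\mid x,u]-H(x).$$
Here $H$ solves the Poisson equation, so that $\varphi^f(x,f(x))=0$. The map $\varphi\mapsto\varphi^f$ is linear. Under any policy, telescoping gives
$$\sum_{i<t}\varphi(X_i,u_i)=t\bar\varphi(f)+\sum_{i<t}\varphi^f(X_i,u_i)+\text{a martingale}+O(1),\tag{10}$$
where the martingale has bounded increments. Likewise, for $0\le k\le m$,
$$Y_t-s_kt=M^k_t+\sum_{i<t}c^{f_k}(X_i,u_i)+O(1).\tag{11}$$
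The martingale $M^k$ has increments $\zeta_{t+1}+H(X_{t+1})-\mathbb E[\zeta_{t+1}+H(X_{t+1})\mid\mathcal F_t]$, where $H$ is the Poisson solution for $c$ and $f_k$. The $O(1)$ terms are bounded pathwise.

By (A2) and Burkholder's inequality, any martingale $M$ built from such increments satisfies, for $|\eta|\le1$,
$$\mathbb E[e^{\eta(M_{t+n}-M_t)}\mid\mathcal F_t]\le e^{K\eta^2n},\qquad\mathbb E\max_{i\le n}|M_{t+i}-M_t|^6\le Kn^3.\tag{12}$$

For $1\le k\le m+1$, define the loss function $\ell_k=-(r-\lambda_kc)^{f_k}$.

**Lemma 1:** (a) We have $\ell_k\ge0$, and $\ell_k$ vanishes on the controls prescribed by $f_{k-1}$ and $f_k$. For $1\le k\le m$, we have $c^{f_k}=(\ell_k-\ell_{k+1})/\Delta_k$. If $f_k$ is the only $f$ with means $(s_k,r_k)$, then $\ell_k+\ell_{k+1}>0$ whenever $u\ne f_k(x)$.

(b) For any policy and integers $0=e_{j-1}\le e_j\le\dots\le e_{m+1}=T$,
$$J=Tr_m+\sum_{k=j}^m\Delta_k(\mathbb EY_{e_k}-s_ke_k)-\sum_{k=j}^{m+1}\mathbb E\sum_{e_{k-1}\le t<e_k}\ell_k(X_t,u_t)+O(1).\tag{13}$$

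*Proof:* If $\pi'$ is the stationary law of $f'$, then
$$\bar\varphi(f')-\bar\varphi(f)=\sum_x\pi'(x)\varphi^f(x,f'(x)),$$
and $\pi'>0$ by (A1). Both $f_{k-1}$ and $f_k$ maximize the mean of $r-\lambda_kc$. Changing $f_k$ at one state shows that $\ell_k\ge0$. Taking $f'=f_{k-1}$ then shows that $\ell_k$ vanishes on $f_{k-1}$.

The two policies therefore share a Poisson solution, so $\ell_k=-(r-\lambda_kc)^{f_{k-1}}$ as well. Linearity gives the formula for $c^{f_k}$. If $\ell_k$ and $\ell_{k+1}$ both vanish at $(x,u)$, then changing $f_k(x)$ to $u$ preserves optimality for both multipliers. It thus preserves the pair $(s_k,r_k)$. This proves (a).

For (b), apply (10) to $r-\lambda_kc$ on $[e_{k-1},e_k)$ and sum over $k$. The optimal means for $\lambda_k$ and $\lambda_{k+1}$ differ by $-\Delta_ks_k$, and the last one is $r_m$. ∎

**Lemma 2:** Consider a sequence of policies and of windows $[t,t+n)$ with $n\to\infty$. Suppose the expected number of steps in the window with $u_i\ne f_k(X_i)$ is $o(n)$. Then $n^{-1/2}(M^k_{t+\lfloor zn\rfloor}-M^k_t)$, $0\le z\le1$, converges weakly to $\sigma_kW_z$.

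*Proof:* The conditional variance of an increment is a function $\varphi(X_i,u_i)$ with $\bar\varphi(f_k)=\sigma_k^2$. By (10), the predictable quadratic variation of the scaled martingale converges in $L^1$ to $\sigma_k^2z$. Its largest jump tends to zero in $L^2$ by (A2). These are the hypotheses of the martingale functional central limit theorem [25, Ch. 7, Thm. 1.4]. ∎

The next lemma is essentially due to Howard and Matheson [13].

**Lemma 3:** There are functions $h_p(x)$, Lipschitz in $p$ on bounded intervals, such that
$$\min_u\mathbb E[e^{p\zeta+h_p(X')}\mid x,u]=e^{\Lambda(p)+h_p(x)},\tag{14}$$
with the minimum attained at $f^p(x)$. In particular, $\mathbb Ee^{pY_n}\le Ke^{n\Lambda(p)}$ under $f^p$, uniformly for bounded $p$.

*Proof:* Let $e^{h_p}$ be the Perron vector for $f^p$, normalized to equal 1 at a fixed state. A control that gave a smaller value in (14) would produce an irreducible matrix with a smaller Perron root. This proves (14).

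Pairing (14) with a left Perron vector shows that every minimizing $f$ has the same normalized right Perron vector. On a bounded interval, two of the analytic functions $\Lambda_f$ either coincide or meet finitely often. So $h_p$ is continuous and consists of finitely many analytic pieces. The last claim follows by iterating (14). ∎

**Lemma 4:** Let $k$ be regular. For $\tau$ near $\tau_k$, the infimum (4) is attained in a fixed compact subset of $(0,\infty)$.

Put $I=1/\tau$ and $s=d(\tau)/\tau$, where $\tau=\tau_k$ in case (C) and $\tau$ is near $\tau_k$ in case (S). There are fixed $\bar p,\eta>0$ such that $\Lambda(\bar p)-\bar ps\ge\eta$ and
$$\Lambda(p)-ps+I\ge\eta\operatorname{dist}(p,\{p_1,p_2\})^2\quad\text{on }[0,\bar p]$$
for some $p_1\le p_2$ in $[0,\bar p]$, which may depend on $\tau$.

In case (C), $d(\tau)-s_k\tau\le a_k-|\tau-\tau_k|/K$ for all $\tau$. In case (S), $d$ is smooth near $\tau_k$, $\kappa_k:=-d''(\tau_k)>0$, and
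$$\mathbb E\max_{z\in\mathbb R}(\sigma_kW_z-\kappa_kz^2/2)=b_k.$$

*Proof:* Condition 2 and the monotonicity of $\Lambda(p)/p$ provide $\bar p$, and show that the infimum is attained in $(0,\bar p)$ for $\tau$ near $\tau_k$. The function $\Lambda(p)-ps+I$ is nonnegative, equals $I$ at $0$, and vanishes exactly at the minimizers. It depends continuously on $\tau$, uniformly on $[0,\bar p]$. So it is bounded below away from $P_k$, and it is uniformly strictly convex near each point of $P_k$. This proves the quadratic bound.

In case (C), insert $p_1$ and $p_2$ in (4). In case (S), the minimizer solves $\tau(p\Lambda'-\Lambda)=1$. The implicit function theorem gives
$$d'=\Lambda(p)/p,\qquad d''=-1/(\tau^3p^3\Lambda''(p)).$$
Since $d'(\tau_k)=s_k$, we get $\Lambda(\gamma_k)=s_k\gamma_k$, $a_k=1/\gamma_k$ and $\tau_k\gamma_k=1/(\Lambda'(\gamma_k)-s_k)$. By Brownian scaling, the expected maximum is $\mu(\sigma_k^4/\kappa_k)^{1/3}=b_k$. ∎

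An index of type (S) shares its $\tau_k$ with no other index, because $d$ is differentiable there.

## IV. AN OFFLINE BARRIER ALGORITHM FOR THE RMDP PROBLEM

Assume (6). Fix $0<\delta'\le\delta/4$, smaller than every gap $s_k-s_{k-1}$, and put $s'=s_{j-1}+\delta'$. Fix $\varepsilon\in(0,1)$ with $\varepsilon\le\delta'/2$ and $\varepsilon(1+1/\delta)\le\delta/4$. Put $p_+=1/\varepsilon$, and choose $p_-\in(0,\varepsilon]$ with $\Lambda(p_-)/p_-\le s_0+\varepsilon$.

Let $\hat d$ be defined by (4) with $p$ restricted to $[p_-,p_+]$. Moving $p$ to the nearest endpoint shows that
$$d(\tau)\le\hat d(\tau)\le d(\tau)+\varepsilon(1+\tau).\tag{15}$$
For active $k$, define $\hat a_k$ and $\hat\tau_k$ from $\hat d$ as before, and put $t_k=T-\hat\tau_kL$. The argument for (7), together with (15), gives $t_k\ge T/K$.

Also $\hat a_k\to a_k$ as $\varepsilon\to0$. Indeed, $a_k\le\hat a_k\le\varepsilon+\sup_\tau(d(\tau)-(s_k-\varepsilon)\tau)$, and the supremum is a finite convex function of the slope on $(s_0,\infty)$.

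Put
$$\tilde d(\tau)=\max_{0\le\tau'\le\tau}\{\hat d(\tau')+s'(\tau-\tau')\}.$$
This concave function agrees with $\hat d$ until the slope of $\hat d$ falls to $s'$, and then continues with slope $s'$. Given a margin $w$, define the *barrier* and the *target* by
$$B_t=C-L\hat d\Big(\frac{T-t}L\Big),\qquad y_t=C-2w-L\tilde d\Big(\frac{T-t}L\Big).\tag{16}$$
Both are convex in $t$, with bounded slopes.

*Phase* $k$ is the interval $[e_{k-1},e_k)$, for $j\le k\le m+1$, where $e_{j-1}=0$ and $e_{m+1}=T$. There are two settings.

- **Setting 1** (for Theorem 1). Take $w=L^{2/3}$ and $e_k=\lceil t_k\rceil$.
- **Setting 2** (for Theorem 2). Take $\varepsilon$ so small that $\hat d=d$ near each active $\tau_k$. Lemma 4 allows this, and gives $\hat\tau_k=\tau_k$ and $\hat a_k=a_k$. Take $w=L^{3/10}$. Take $e_k=\lceil t_k\rceil$ in case (C), and $e_k=\lceil t_k+L^{3/4}\rceil$ in case (S).

**Algorithm 1** bRMDP

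For $t=0,\dots,T-1$:

1) If there has been no alarm and $Y_t>(y_t+B_t)/2$, raise the alarm. Fix a $p$ that attains $\hat d((T-t)/L)$.
2) If the alarm has been raised, use $u_t=f^p(X_t)$.
3) Otherwise, let $k$ be the current phase. Use $u_t=f_k(X_t)$ if $Y_t\le y_t$, and $u_t=f_{k-1}(X_t)$ if $Y_t>y_t$.

End $t$

**Remarks.** (1) The algorithm needs only the two stationary problems of Section II. It solves no dynamic program on an augmented state space, and it does not iterate on a Value-at-Risk or a Lagrange multiplier.

(2) The risk parameter $p$ is chosen at the time of the alarm. An earlier alarm gives a value of $p$ that is no larger.

(3) We call step 3, run without alarms, the *nominal policy*.

**Performance Analysis:** By (5), (6) and (15),
$$L\tilde d(T/L)\le C_{j-1}+\delta'T+\varepsilon(L+T)\le C-\delta T/2.$$
Hence $Y_0=0\le y_0$.

Put $w_t=(B_t-y_t)/2$. Since $\tilde d(\tau)\ge s'\tau$ and $\hat d(\tau)\le1/p_-+(s_0+\varepsilon)\tau$, we have $w_t\ge\max\{w,\ (T-t)/K-KL\}$. So for each fixed $\eta>0$, uniformly in $T$,
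$$\sum_{t=0}^T(T-t+1)e^{-\eta w_t}\to0\qquad\text{as }L\to\infty.\tag{17}$$

**Lemma 5:** For large $L$, Algorithm 1 satisfies $\Xi_\alpha(Y_T)\le C$.

*Proof:* Let $\nu\ge1$ be the first $t\le T$ with $Y_t>B_t-w_t$. If there is none, then $Y_T\le C-1$. On $\{\nu=t\}$, Lemma 3 and the choice of $p$ give
$$\mathbb E[e^{p(Y_T-C)}\mid\mathcal F_t]\le Ke^{p(Y_t-C)+(T-t)\Lambda(p)}=K\alpha\,e^{p(Y_t-B_t)}.$$
On this event, $Y_t-B_t\le-w_{t-1}+|\zeta_t|+K$. Also $(z+1)^+\le Ke^{pz}$ for all $z$ and all $p\in[p_-,p_+]$. By (A2) and (17),
$$\mathbb E(Y_T-C+1)^+\le K\alpha\sum_{t=1}^Te^{-p_-w_{t-1}}\le\alpha.$$
Take $\beta=C-1$ in (2). ∎

**Lemma 6:** The expected rewards of Algorithm 1 and of the nominal policy differ by $o(1)$. In Setting 2, the nominal policy satisfies $\mathbb E(Y_t-y_t)^+\le KL^{1/4}\log L$ for all $t$.

*Proof:* For $i$ in phase $k$, convexity and Lemma 4 give $y_{i+1}-y_i\ge s_{k-1}+\chi_i$. Here $\chi_i=\delta'$ in phase $j$. In later phases, $\chi_i=0$ in Setting 1 and $\chi_i=L^{-1/4}/K$ in Setting 2.

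Run the nominal policy. Let $M$ be the martingale whose increments in phase $k$ are those of $M^{k-1}$. Suppose $Y_t>y_t$, and let $v<t$ be the last time with $Y_v\le y_v$. At each time strictly between $v$ and $t$, the control is that of $f_{k-1}$, where $k$ is the current phase. So (11) gives
$$Y_t-y_t\le|\zeta_{v+1}|+K+M_t-M_{v+1}-\sum_{v<i<t}\chi_i .$$
A union bound over $v$ and (12) yield, for $z>0$ and $0<\eta\le1$,
$$\mathbb P(Y_t-y_t>z)\le Ke^{-\eta z}\sum_{v<t}\exp\sum_{v<i<t}(K\eta^2-\eta\chi_i).\tag{18}$$

For $t\le e_j$, take $\eta$ to be a small constant. The right side is then at most $Ke^{-\eta z}$.

There are at most $KL$ later times. For these, take $\eta=L^{-1/2}$ in Setting 1, and $\eta=L^{-1/4}/K$ with $K$ large in Setting 2. The right side is then at most $KLe^{-\eta z}$, and $\eta w\ge L^{1/20}/K$.

The two policies agree until the alarm, and an alarm at time $t$ changes the reward by at most $K(T-t)$. The first claim follows from these bounds and (17). The second follows by integrating the bounds over $z$. ∎

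For active $k$, the tangent to the target at $t_k$ is
$$y^k(t)=C-2w-\hat a_kL-s_k(T-t)\le y_t .$$
Let $S_k(t)=y^k(t)-Y_t$ be the shortfall of the cost from this tangent.

**Lemma 7:** Under the nominal policy, $\mathbb ES_k(e_k)\le K\sqrt L$ in Setting 1, and $\mathbb ES_k(e_k)\le(b_k+o(1))L^{1/3}$ in Setting 2.

*Proof:* Write $M=M^k$ and $t^\circ=\lceil t_k\rceil$, and let $t^\circ\le e\le e_k$. Consider the last $v\in[e_{k-1},e]$ with $Y_v>y_v$, if there is one. From time $v+1$ to time $e-1$, only $f_k$ is used. If there is no such $v$, then $f_k$ is used throughout. In either case, (11) gives
$$S_k(e)\le\max\{U_k,U_k'\}+M_{t^\circ}-M_e+K,\tag{19}$$
where
$$U_k=S_k(e_{k-1})+M_{e_{k-1}}-M_{t^\circ},\qquad U_k'=\max_{e_{k-1}\le v\le e_k}\big\{M_v-M_{t^\circ}-(y_v-y^k(v))\big\}.$$

*Step 1: a bound in both settings.* Suppose that $y_v-y^k(v)\ge\eta|v-t^\circ|$ whenever $|v-t^\circ|\ge N$. Let $U''$ be the positive part of the maximum in $U_k'$ over those $v$. Split them into dyadic ranges. The inequality $((x-z)^+)^2\le x^6/z^4$ for $z>0$, together with (12), gives
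$$\mathbb E(U'')^2\le\sum_{i\ge0}\frac{K(2^{i+1}N)^3}{(\eta2^iN)^4}\le\frac K{\eta^4N}.\tag{20}$$
The hypothesis always holds with $\eta=1/K$ and $N=KL$, because the target has slope $s'<s_k$ before its last $KL$ steps. Hence $\|(U_k')^+\|_2\le K\sqrt L$.

For $k=j$, we have $S_j(0)\le-\delta T$. So $U_j^+\le M_{t^\circ}^2/(\delta T)$, and $\|U_j^+\|_2\le K$.

For $k>j$, we have $y^{k-1}(t_{k-1})=y_{t_{k-1}}\ge y^k(t_{k-1})$. In Setting 2 with $\tau_{k-1}\ne\tau_k$, this difference is at least $L/K$, because $\tau_k$ is the unique maximizer of $\hat d(\tau)-s_k\tau$. It is then still at least $L/K$ at time $e_{k-1}=t_{k-1}+o(L)$. In all other cases, $e_{k-1}=\lceil t_{k-1}\rceil$. Thus always $S_k(e_{k-1})\le S_{k-1}(e_{k-1})+K$.

All the times $e_j,\dots,e_m$ and $t^\circ$ lie within $KL$ of $T$. Induction on $k$ in (19) now gives
$$\|S_k(e)^+\|_2\le K\sqrt L\qquad(t^\circ\le e\le e_k).\tag{21}$$
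This proves the claim in Setting 1.

*Step 2: Setting 2, corners.* If $k>j$ and $\tau_{k-1}=\tau_k$, then both indices have type (C) and $e_{k-1}=e_k$. So $\mathbb ES_k(e_k)\le\mathbb ES_{k-1}(e_{k-1})+K$.

Otherwise, $\mathbb EU_k^+\le K$. We have shown this for $k=j$. For $k>j$, the variable $U_k$ is at most $-L/K$ plus a nonnegative variable with second moment at most $KL$. So the claim follows from $(x-z)^+\le x^2/z$.

By (19), it remains to bound $\mathbb E(U_k')^+$. In case (C), Lemma 4 shows that (20) applies with constant $\eta$ and $N$. Hence $\mathbb E(U_k')^+\le K$.

*Step 3: Setting 2, smooth points.* Fix $A\ge1$, and put $N=\lceil AL^{2/3}\rceil$ and $t^\pm=t^\circ\pm N$. This window lies in phase $k$. On it,
$$y_v-y^k(v)=\frac{\kappa_k(v-t^\circ)^2}{2L}+o(L^{1/3}).$$
By convexity, (20) applies with $\eta=AL^{-1/3}/K$. The times outside the window thus contribute at most $KA^{-5/2}L^{1/3}$, where $K$ does not depend on $A$.

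In phase $k$, the loss $\ell_k$ vanishes. So (11) and Lemma 1(a) give
$$\Delta_k^{-1}\,\mathbb E\sum_{t^-\le i<t^+}\ell_{k+1}(X_i,u_i)=\mathbb ES_k(t^+)-\mathbb ES_k(t^-)+O(1).$$
The right side is $O(\sqrt L)$, by (21), Lemma 6 and the bound $y_{t^-}-y^k(t^-)=O(L^{1/3})$. By Lemma 1(a), the expected number of departures from $f_k$ in the window is therefore $o(N)$.

By Lemma 2, the maximum over the window, divided by $L^{1/3}$, converges in law to $\max_{|z|\le A}(\sigma_kW_z-\kappa_kz^2/2)$. The means converge as well, by (12). The limiting mean is at most $b_k$, by Lemma 4. Let $A\to\infty$. ∎

*Proof of the lower bounds in Theorems 1 and 2:* For the nominal policy, all the loss terms in (13) vanish. Also
$$Y_{e_k}-s_ke_k=C-s_kT-\hat a_kL-2w-S_k(e_k).$$
Combine this with (7) and Lemmas 5–7. In Setting 2, $\hat a_k=a_k$ and $w=o(L^{1/3})$, which gives the lower bound in (9). In Setting 1, let $L\to\infty$ and then $\varepsilon\to0$ to obtain the lower bound in (8). ∎

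## V. A MATCHING UPPER BOUND FOR ALL POLICIES

We first turn the terminal constraint into a constraint on the path of the cost.

**Lemma 8:** Let $\mathcal W\subset\{0,\dots,T\}$ be nonempty. Suppose the numbers $q_t$ satisfy $\mathbb P(Y_T-Y_t\ge q_t\mid\mathcal F_t)\ge\alpha|\mathcal W|$ for all $t\in\mathcal W$. Then
$$\mathbb E\max_{t\in\mathcal W}(Y_t+q_t)\le\Xi_\alpha(Y_T).$$

*Proof:* For every $\beta$ and every $t\in\mathcal W$, conditioning gives $\mathbb E(Y_T-\beta)^+\ge\alpha|\mathcal W|\,\mathbb E(Y_t+q_t-\beta)^+$. Therefore
$$\mathbb E\max_t(Y_t+q_t)\le\beta+\sum_t\mathbb E(Y_t+q_t-\beta)^+\le\beta+\alpha^{-1}\mathbb E(Y_T-\beta)^+.$$
Minimize over $\beta$. ∎

Next we show that no policy can do much better than the Chernoff bound. An exponent alone would not suffice for Theorem 2. We need the tail probability within a factor $e^{o(n^{1/3})}$, even when $\Lambda$ is not convex.

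**Lemma 9:** Fix $\bar p>0$ and $\eta\in(0,1)$. Suppose that $|s|,|I|\le1/\eta$ and $\Lambda(\bar p)-\bar ps\ge\eta$. Put $g(p)=\Lambda(p)-ps+I$. Then for $n\ge2$, every initial state and every policy,
$$\mathbb P(Y_n\ge ns-K\epsilon_n)\ge e^{-nI-K\epsilon_n}\tag{22}$$
in each of the following cases, with $K$ depending only on $\bar p$, $\eta$ and the model.

(a) $g\ge0$ on $[0,\bar p]$, and $\epsilon_n=\sqrt n$.

(b) $g\ge\eta\rho^2$ on $[0,\bar p]$, where $\rho(p)=\operatorname{dist}(p,\{p_1,p_2\})$ for some $p_1\le p_2$ in $[0,\bar p]$, and $\epsilon_n=\log n$.

*Proof:* Note that $I=g(0)\ge0$. We construct an exponential test process whose parameter adapts to $Z_t=Y_t-st$. The constants $A\ge1$ and $n_0\ge1$ will be chosen below, in that order.

*Step 1: the test function.* In case (a), put $p_0=0$ and $\psi_t\equiv n^{-1/2}$. In case (b), put $p_0=(p_1+p_2)/2$, $n_t=n-t+n_0$ and $\psi_t=\rho^2+1/n_t$. Define
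$$\Gamma_t(p)=A\int_{p_0}^p\frac{p-v}{\psi_t(v)}\,dv,\qquad\Phi_t(z)=\min_{0\le p\le\bar p}\{pz+\Gamma_t(p)\}.$$
Let $\phi_t(z)=\Phi_t'(z)$ be the minimizer. The function $\Phi_t$ is nondecreasing, and $\Phi_t(0)=0$. We have $\phi_t(z)=\bar p$ for $z\le z_t:=-\Gamma_t'(\bar p)\le0$.

Since $\Gamma_t''=A/\psi_t$, we have $|\phi_t'|\le\psi_t(\phi_t)/A$ almost everywhere. Since $|\psi_t'|\le2\bar p$, the function $\log\psi_t(\phi_t(z))$ is $2\bar p$-Lipschitz. Hence
$$|\phi_t(z+x)-\phi_t(z)|\le A^{-1}\psi_t(\phi_t(z))\,|x|\,e^{2\bar p|x|}.\tag{23}$$

Put $\Theta_t=\Gamma_t-\Gamma_{t+1}$, which is zero in case (a). In case (b), $\Theta_t$ and $\Theta_t'$ vanish at $p_0$, and
$$0\le\Theta_t''\le A(1+n_{t+1}\rho^2)^{-2}.$$
For $v$ between $p_0$ and $p$, the same point $p_i$ is nearest to both $v$ and $p$. So $|p-v|\le\rho(p)+\rho(v)$. Integration gives
$$|\Theta_t'|\le\frac{2A}{\sqrt{n_{t+1}}},\qquad0\le\Theta_t\le\frac{2A\rho}{\sqrt{n_{t+1}}}+\frac A{n_{t+1}}\le\frac\eta2\rho^2+\frac{A+2A^2/\eta}{n_{t+1}}.\tag{24}$$
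Given $A$, choose $n_0$ so that $|\Theta_t'|\le\min\{1,\eta/(4\bar p)\}$. Then also $\Theta_t\le\eta/4$.

*Step 2: one transition.* Define
$$G_t=\exp\{\Phi_t(Z_t)+h_{\phi_t(Z_t)}(X_t)\}.$$
Write $p=\phi_t(Z_t)$, $p'=\phi_{t+1}(Z_{t+1})$ and $\xi=Z_{t+1}-Z_t$. The first-order condition for $p'$ shows that $p'=\phi_t(Z_{t+1}-\Theta_t'(p'))$. So (23), with $|x|\le|\xi|+1$, bounds $|p'-p|$. Moreover,
$$\Phi_{t+1}(Z_{t+1})\ge\Phi_t(Z_{t+1})-\Theta_t(p')\ge\Phi_t(Z_{t+1})-\Theta_t(p)-|p'-p|.$$
Expand $\Phi_t$ around $Z_t$ using (23), and use the Lipschitz property of $h_p$. This gives
$$\log\frac{G_{t+1}}{G_t}\ge p\xi+h_p(X_{t+1})-h_p(X_t)-\Theta_t(p)-\frac{K\psi_t(p)}Ae^{K|\xi|}.$$

Apply Jensen's inequality under the transition law tilted by $e^{p\xi+h_p(X_{t+1})}$. By (14) and (A2), whatever the control,
$$\mathbb E[G_{t+1}\mid\mathcal F_t]\ge G_t\exp\{\Lambda(p)-ps-\Theta_t(p)-K_1\psi_t(p)/A\},\tag{25}$$
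where $K_1$ does not depend on $A$ or $n_0$. Choose $A$ so that $K_1(\bar p^2+1)/A\le\eta/4$.

By (24), the exponent in (25) is at least $-I-\omega_t$. Here $\omega_t=n^{-1/2}$ in case (a) and $\omega_t=K/n_{t+1}$ in case (b). In both cases, $\sum_t\omega_t\le K\epsilon_n$. If $Z_t\le z_t$, then $p=\bar p$ and the exponent is at least $\eta/2$.

*Step 3: removing the left tail.* Put $v_t=e^{\Phi_t(z_t)}\le1$. We have
$$\log(v_{t+1}/v_t)=\bar p\,\Theta_t'(\bar p)-\Theta_t(\bar p)\le\eta/4.$$
Let $H$ bound $|h_p|$ for $p\le\bar p$. For a large constant $K_2$, define
$$F_t=\Big(G_t-\frac{v_t}{K_2n}\Big)^+.$$
If $Z_t\le z_t$, then Step 2 and Jensen's inequality give $\mathbb E[F_{t+1}\mid\mathcal F_t]\ge F_t$. If $Z_t>z_t$, then $v_t\le e^HG_t$, and so
$$\mathbb E[F_{t+1}\mid\mathcal F_t]\ge\Big(e^{-I-\omega_t}-\frac{e^{H+\eta/4}}{K_2n}\Big)G_t\ge\Big(1-\frac1n\Big)e^{-I-\omega_t}F_t.$$
The last bound therefore holds in both cases. Since $F_0\ge e^{-H}/2$, we obtain $\mathbb EF_n\ge e^{-nI-K\epsilon_n}$.

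Finally, $F_n\le e^{\Gamma_n(0)+H}\le K$ and $z_n\ge-K\epsilon_n$. The function $\Phi_n$ has slope $\bar p$ to the left of $z_n$. So $F_n>0$ forces
$$Z_n\ge z_n-\frac{H+\log(K_2n)}{\bar p}\ge-K\epsilon_n.$$
This proves (22). ∎

**Lemma 10:** The following hold for every initial state and every policy.

(a) For fixed $\tau,\varepsilon>0$ and all large $n$,
$$\mathbb P\big(Y_n\ge n(d(\tau)-\varepsilon)/\tau\big)\ge e^{-(1+\varepsilon)n/\tau}.$$

(b) Let $k$ be regular. For $\tau=\tau_k$ in case (C), and uniformly for $\tau$ near $\tau_k$ in case (S),
$$\mathbb P\big(Y_n\ge nd(\tau)/\tau-K\log n\big)\ge n^{-K}e^{-n/\tau}\qquad(n\ge2).$$

*Proof:* For (a), take $I=1/\tau$, $s=(d(\tau)-\varepsilon/2)/\tau$ and $\bar p=4/\varepsilon$. By (4), $g\ge0$ and $\Lambda(\bar p)-\bar ps\ge1/\tau$. Apply Lemma 9(a). Part (b) follows from Lemmas 4 and 9(b). ∎

Conditionally on $\mathcal F_t$, the continuation of a policy is again a policy. So these bounds apply to $Y_T-Y_t$, with $n=T-t$.

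*Proof of the upper bound in Theorem 1:* Fix $\varepsilon>0$ and a feasible policy. For active $k$, put $n_k=\lfloor\tau_kL/(1+\varepsilon)\rfloor$ and $e_k=T-n_k$. These times are ordered, and they lie in $[0,T]$ by (7).

If $\tau_k>0$, then Lemma 10(a) and Lemma 8 with $\mathcal W=\{e_k\}$ give
$$\mathbb EY_{e_k}-s_ke_k\le C-s_kT-\frac{n_k(a_k-\varepsilon)}{\tau_k}=C-s_kT-\frac{a_k-\varepsilon}{1+\varepsilon}L+O(1).$$
If $\tau_k=0$, then $a_k=0$ and $e_k=T$, and we use $\mathbb EY_T\le C$. Substitute these bounds into (13), and drop the nonnegative losses. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of the upper bound in Theorem 2:* Consider any sequence of admissible parameters with $L\to\infty$, and any sequence of feasible policies. We may assume that $j$ is constant and that
$$J\ge Tr_m-\sum_{k=j}^m\Delta_k(C_k-C+b_kL^{1/3}),$$
since otherwise there is nothing to prove. Fix $A\ge1$. The error terms below may depend on $A$.

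Put $L'=L-L^{1/4}$ and $e_k=T-\lfloor\tau_kL'\rfloor$. Let $\mathcal W_k=\{e_k\}$ in case (C). In case (S), let $\mathcal W_k$ consist of the integers within $\lceil AL^{2/3}\rceil$ of $e_k$. Write $t_k^-$ and $t_k^+$ for the endpoints of $\mathcal W_k$. For large $L$, these windows lie in $[0,T]$ and satisfy $t_k^+\le t_{k+1}^-$.

For $t\in\mathcal W_k$, apply Lemma 10(b) with $n=T-t$. Take $\tau=\tau_k$ in case (C) and $\tau=n/L'$ in case (S). Since $L^{-K}e^{-L'}\ge\alpha|\mathcal W_k|$, Lemma 8 applies with
$$q_t=L'd\big((T-t)/L'\big)-K\log L.$$
Hence $\mathbb E\max_{t\in\mathcal W_k}(Y_t+q_t)\le C$. By (7) and Lemma 4, uniformly on the window,
$$q_t+s_kt=C_k-\frac{\kappa_k(t-e_k)^2}{2L}+o(L^{1/3}),\tag{26}$$
where the quadratic term is absent in case (C).

We first show that the policy rarely departs from $f_k$ in $\mathcal W_k$. By (26),
$$\mathbb EY_t-s_kt\le C-C_k+O(L^{1/3})\qquad(t\in\mathcal W_k).$$
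Apply (13) once with the times $t_k^+$ and once with the times $t_k^-$. The assumed lower bound on $J$ gives
$$\mathbb E\sum_{t_k^-\le i<t_k^+}(\ell_k+\ell_{k+1})(X_i,u_i)=O(L^{1/3}).$$
By Lemma 1(a), the expected number of departures is $O(L^{1/3})$. So Lemma 2 applies to every window of type (S).

Now put
$$E_k=\sum_{t_k^-\le i<e_k}\ell_k(X_i,u_i)+\sum_{e_k\le i<t_k^+}\ell_{k+1}(X_i,u_i).$$
By (11) and Lemma 1(a), the following holds pathwise for every $t\in\mathcal W_k$:
$$Y_{e_k}-s_ke_k-E_k/\Delta_k\le(Y_t+q_t)-\big(q_t+s_kt+M^k_t-M^k_{e_k}\big)+K.$$
Choose $t$ to maximize the second bracket. This need not be a stopping time, since the inequality is pathwise and Lemma 8 bounds the maximum of the first bracket.

The terms of the sums $E_k$ are distinct terms among the losses subtracted in (13) with the times $e_k$. Taking expectations therefore gives
$$J\le Tr_m-\sum_{k=j}^m\Delta_k\Big(\mathbb E\max_{t\in\mathcal W_k}\big\{q_t+s_kt+M^k_t-M^k_{e_k}\big\}-C\Big)+O(1).\tag{27}$$

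In case (C), the expectation in (27) is $C_k+o(L^{1/3})$. In case (S), (26), Lemma 2 and Fatou's lemma show that it is at least
$$C_k+L^{1/3}\Big(\mathbb E\max_{|z|\le A}(\sigma_kW_z-\kappa_kz^2/2)-o(1)\Big).$$
As $A\to\infty$, the last expectation increases to $b_k$, by Lemma 4. This completes the proof. ∎

## VI. DISCUSSION AND FURTHER WORK

For finite irreducible models with light-tailed costs, we have expressed the value of the risk-constrained problem at small levels through two classical stationary problems. Corollary 1(a) solves the average case when the level decreases exponentially in the horizon. Corollary 1(b) shows that for longer horizons, and away from the breakpoints of $R$, the price of risk is governed by $\log(1/\alpha)$.

The results also apply to the chance constraint $\mathbb P(Y_T>C)\le\alpha$, provided $\alpha$ is small enough relative to $T$. That constraint is implied by $\Xi_\alpha(Y_T)\le C$. Conversely, under (6), the bound $\mathbb Ee^{Y_T}\le e^{KT}$ gives $\mathbb E(Y_T-C-KT)^+\le\alpha$ for a suitable $K$. The chance constraint then implies $\mathbb E(Y_T-C)^+\le K\alpha T$, and hence $\Xi_{K\alpha T}(Y_T)\le C+1$. This changes $L$ by $O(\log T)$. So Theorem 1 holds for chance constraints when $\log T=o(L)$, and Theorem 2 holds when $\log T=o(L^{1/3})$. Both conditions hold for $\alpha=e^{-\theta T}$.

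Several questions remain. We have not obtained the expansions (8) and (9) for budgets within $o(T)$ of a critical value, where we expect an additional term of order $\sqrt T$. We make no claim about the $L^{1/3}$ term when regularity fails. The compact state and control spaces allowed in [1] would give a curved function $R$, and need a different analysis of the fluctuations. With several risk constraints, a single backup policy must protect all of them, so the barrier need not have a formula as simple as (4). Finally, our policy uses the model. It would be useful to know what must be added to the price when the model has to be learned.
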